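\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Recursive Binning for the Full-Duplex Gaussian Cognitive Relay Channel: The Weak-Interference Capacity Region to Within a Gap That Vanishes with Strong Overhearing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the full-duplex Gaussian cognitive relay channel (CRC), the second sender overhears the first and can precode only against what it has already learned. In the partial decode-forward binning scheme of Wu and Vu, the codeword still being overheard reaches the second receiver as noise. We study how much of this noise any code can remove. The channel is real, with unit direct gains, overhearing gain $c>0$, and cross gains $a>0$ into the second receiver and $0\le b\le1$ into the first.

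We propose \emph{recursive binning}, in which both senders pass their codewords through a first-order linear recursion across blocks. It multiplies the power of this noise by an explicit factor, which can be arbitrarily small. We then prove an outer bound containing the same factor, using a new entropy inequality for channels whose state is known strictly causally. The two bounds determine the entire capacity region to within $\log(1+(1+a)/c)$ per user, for all transmit powers. For $b=0$ and $c\ge1$, they give the exact rate tradeoff in the limit $a\to0$, $a^2P_1\to\infty$, where $P_1$ is the power of the first sender. The same tools give the exact capacity region of a physically degraded one-sided channel with feedback to both senders.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} full-duplex Gaussian cognitive relay channel (CRC) is a two-user interference channel in which sender $S_2$ overhears sender $S_1$ while transmitting. If $S_2$ knew the message of $S_1$ in advance, dirty paper coding would shield its receiver $T_2$ from $S_1$ completely. But $S_2$ has to learn that message over the air. Some part of the signal of $S_1$ must therefore be new to it, and it cannot precode against that part.

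Wu and Vu \cite{WuVu} propose partial decode-forward binning (PDF-binning) for this channel. In their Gaussian rates, the new codeword has power $\beta^2$ and adds $a^2\beta^2$ to the noise at $T_2$. They optimize the binning parameter in closed form, and this term remains. When user 1 operates near its capacity, the term grows in proportion to its power.

In this paper, we ask how small this term can be made by any code. The answer is precise enough to give the capacity region in weak interference, with nonnegative gains, up to a gap that vanishes as the overhearing gain grows. The gap does not depend on the powers.

\subsection{Related work}
\subsubsection{Cognitive channels}
\emph{i) Non-causal cognition:}
Devroye, Mitran and Tarokh \cite{DMT} introduce the cognitive channel and apply Gelfand-Pinsker binning \cite{GP} and dirty paper coding \cite{Costa} to it. Wu, Vishwanath and Arapostathis \cite{WVA} and Jovi\v{c}i\'c and Viswanath \cite{JV} obtain its capacity when the interference at the first receiver is weak.

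\emph{ii) Causal cognition:}
H{\o}st-Madsen \cite{HM} combines block Markov encoding with dirty paper coding for cooperating senders. Wu and Vu \cite{WuVu} let $S_2$ forward and bin at once, and add Han-Kobayashi rate splitting (HK-PDF-binning). Yang and Tuninetti \cite{YT} and Mirmohseni, Akhbari and Aref \cite{MAA} give inner bounds with more message parts. Cao and Chen \cite{CC} study the one-sided channel and find a corner point for some gains.

The closest capacity results are constant-gap approximations. Prabhakaran and Viswanath \cite{PV} give one for the sum capacity with two-way cooperation. Cardone, Tuninetti, Knopp and Salim \cite{CTKS} find the capacity region of the complex CRC to within 2 bits per user when it is one-sided or, roughly, when the interference is not weak at both receivers. Cardone, Tuninetti and Knopp \cite{CTK} complete the symmetric case. These guarantees do not shrink as the overhearing gain grows.

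\subsubsection{Techniques}
\emph{i) Linear recursions:}
Our senders retransmit a linear combination of earlier signals that the receiver has not observed. This idea comes from the feedback schemes of Schalkwijk and Kailath \cite{SK} and Ozarow \cite{Oz}. Here it is applied to whole codewords and needs no feedback.

\emph{ii) Outer bounds:}
Side information with correlated noise is used by Kramer \cite{Kr}. Gohari and Nair \cite{GN} develop bounds that condition on the past of an auxiliary receiver and the future of an actual one. Gohari, Nair and Ng \cite{GNN} bound the entropy of sums of independent vectors for the Z-interference channel without cooperation. Our Theorem \ref{thm:ineq} is of the same type, and we claim no novelty for its special case with independent summands and $b=0$. To prove Gaussian optimality we use a monotone path, following Wang and Chen \cite{WC}, whose method is a continuous form of the rotation argument of Geng and Nair \cite{GengNair}.

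\subsection{Summary of Main Results}
We assume $a,c>0$ and $0\le b\le1$ in the model \eqref{eq:model} below, and write $C(x)=\frac12\log(1+x)$.

\subsubsection{Inner and outer bounds}
Let $P$ be the power that $S_2$ spends on its own message, and let $g$ be the amplitude at $T_2$ of the signal known to both senders.
\begin{itemize}
\item Recursive binning replaces the term $a^2\beta^2$ by
\[
a^2\beta^2\,\frac{P}{P+g^2}
\]
(Theorem \ref{thm:inner} and Corollary \ref{cor:t}). The known interference, which is neutral in dirty paper coding, now helps to suppress the unknown interference.
\item An outer bound valid for all codes contains the same expression (Theorem \ref{thm:outer}).
\end{itemize}

\subsubsection{Capacity results}
\begin{itemize}
\item Recursive binning is within $\log(1+(1+a)/c)$ per user of the entire capacity region, for all powers (Theorem \ref{thm:gap}). It splits neither message.
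\item Let $b=0$ and $c\ge1$. While user 1 keeps its full capacity $C(P_1)$, user 2 achieves
\[
C\left(\frac{P_2(c^2-1)}{P_2+c^2-1}\right)
\]
for every $a$ and $P_1$. This rate is exactly optimal in the limit $a\to0$, $a^2P_1\to\infty$ (Theorem \ref{thm:limit}). For fixed $a\le1$, the corresponding rate of Gaussian HK-PDF-binning tends to zero as $P_1\to\infty$ (Proposition \ref{prop:hk}).
\item For a physically degraded one-sided channel with feedback from the first receiver to both senders, we obtain the exact capacity region for all parameters (Theorem \ref{thm:fb}).
\end{itemize}

\section{Gaussian CRC Model}
Senders $S_1$ and $S_2$ have independent uniform messages $W_1$ and $W_2$ for receivers $T_1$ and $T_2$. As in \cite{WuVu}, the signals received at $T_1$, $T_2$ and $S_2$ are
\begin{align}\label{eq:model}
Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,\qquad Y=cX_1+Z,
\end{align}
with independent white $\N(0,1)$ noises. A code of length $n$ has encoders $X_1^n(W_1)$ and $X_{2i}(W_2,Y^{i-1})$ with average powers at most $P_1>0$ and $P_2>0$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability. Logarithms are natural. Throughout, $a,c>0$ and $0\le b\le1$.

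All our regions use the power parameters of \cite{WuVu}. Put $\mu=\sqrt{P_2}$. We call $(\alpha,\beta,\rho)$ \emph{admissible} if $\alpha,\beta\ge0$, $\alpha^2+\beta^2=P_1$ and $0\le\rho\le1$, and we write
\begin{align}\label{eq:par}
P=\mu^2(1-\rho^2),\qquad f=\alpha+b\mu\rho,\qquad g=a\alpha+\mu\rho,\qquad \sigma^2=\frac{a^2\beta^2P}{P+g^2}.
\end{align}
Note that $P+g^2\ge P_2>0$. We also write $\phi(x,y)=xy/(x+y)$.

When $S_2$ decodes all of $W_1$, PDF-binning achieves \cite[Corollary 1]{WuVu}
\begin{align}\label{eq:pdf}
R_1\le C(c^2\beta^2),\qquad R_1\le C\left(\frac{f^2+\beta^2}{1+b^2P}\right),\qquad R_2\le C\left(\frac{P}{1+a^2\beta^2}\right).
\end{align}

\section{Recursive binning scheme}
\subsection{Signaling and rates}
PDF-binning forwards a decoded message with an independent codebook. We forward the decoded codeword itself, through a recursion. Fix $t\ge0$ and put $q=(1+t^2)^{-1/2}$ and $p=tq$, so that $p^2+q^2=1$. In block $k$, let $V_k$ be the new codeword of $S_1$ and $D_k$ the dirty paper signal of $S_2$, both of unit power. The senders transmit
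\begin{align}\label{eq:sig}
X_{1k}&=\alpha A_k+\beta V_k, & A_{k+1}&=pA_k-qV_k,\nonumber\\
X_{2k}&=\mu\rho A_k+\sqrt P\,B_k, & B_k&=pB_{k-1}+qD_k .
\end{align}
Later blocks thus carry copies of $V_k$ with the opposite sign. By adding them to block $k$, $T_2$ suppresses $V_k$ without decoding it.

\begin{thm}\label{thm:inner}
For every admissible $(\alpha,\beta,\rho)$ and every $t\ge0$, the region $\mathcal C$ contains all rate pairs satisfying
\begin{align}\label{eq:inner}
R_1\le C(c^2\beta^2),\qquad
R_1\le C\left(\frac{\Lambda}{1+b^2P}\right),\qquad
R_2\le C\left(\frac{P}{1+(a\beta-gt)^2+Pt^2}\right),
\end{align}
where
\begin{align}\label{eq:Lambda}
\Lambda=\frac{(f+t\beta)^2}{1+t^2}=f^2+\beta^2-\frac{(\beta-tf)^2}{1+t^2}.
\end{align}
\end{thm}

\begin{proof}
We use $L$ blocks of length $n$ and decoding windows of radius $\ell$. The first and last $\ell$ blocks carry fixed messages. We let $n$, then $L$, then $\ell$ tend to infinity. Assume $P>0$; otherwise omit the binning.

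In the \emph{reference law}, $A_1$, $B_0$, all $V_k$, all $D_k$ and all noises are independent $\N(0,1)$ scalars, and the other variables follow from \eqref{eq:model} and \eqref{eq:sig}. This law extends to a stationary process indexed by all integers. Define the binning state and the auxiliary variable by
\[
\Theta_k=gA_k+p\sqrt P\,B_{k-1},\qquad U_k=q\sqrt P\,D_k+\lambda\Theta_k ,
\]
with $\lambda$ chosen below. Sequences are \emph{jointly typical} if their empirical second moments are close to those of the reference law. We use the covering and packing lemmas \cite{EK} in their Gaussian form. They rest on the fact that an independently drawn i.i.d.\ Gaussian sequence $U^n$ is jointly typical with a given typical tuple $\Xi^n$ with probability $\exp(-nI(U;\Xi))$, up to an error in the exponent that vanishes with the tolerances.

\subsubsection{Codebook generation}
Draw the sequences $A_1$ and $B_0$ and reveal them to all nodes. For each block $k$, draw $e^{nR_1}$ codewords for $V_k$, and $e^{nR_2}$ bins of $e^{nR'}$ codewords for $U_k$. All entries are independent and follow their reference marginals.

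\subsubsection{Encoding}
At the start of block $k$, both senders know $V_1,\dots,V_{k-1}$ and hence $A_k$. By the union bound, we may analyze the system in which all earlier decisions are correct.
\begin{itemize}
\item $S_1$ selects $V_k$ by its new message and sends $X_{1k}$.
\item $S_2$ looks in the bin of its new message for a codeword $U_k$ jointly typical with $A_1$, $B_0$ and all earlier $V_j,D_j$. This succeeds with high probability if $R'>I(U_k;\Theta_k)$. It then computes $D_k$ from $U_k$ and $\Theta_k$ and sends $X_{2k}$.
\end{itemize}
The codeword $V_k$ and the noises of block $k$ are independent of $D_k$ and of all earlier sequences. By induction over the finitely many blocks, all sequences are jointly typical with high probability. In particular the powers are close to $P_1$ and $P_2$. An arbitrarily small back-off, with silence in any block that would exceed the budget, meets the power constraints.

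\subsubsection{Decoding at $S_2$}
$S_2$ subtracts $c\alpha A_k$ and decodes $V_k$ if $R_1<C(c^2\beta^2)$.

\subsubsection{Decoding at $T_2$}
$T_2$ decodes the bin of $U_k$ by joint typicality with $q^2\sum_{j=0}^{\ell}p^jY_{2,k+j}$. Codewords in other bins are independent of this sum. Under the reference law, the sum converges in mean square to a variable $\bar Y_k$ as $\ell\to\infty$. Solving the recursions gives
\[
q^2\sum_{j\ge0}p^jA_{k+j}=A_k-q\sum_{j\ge0}p^{j+1}V_{k+j},\qquad
q^2\sum_{j\ge0}p^jB_{k+j}=B_k+q\sum_{j\ge1}p^jD_{k+j}.
\]
Therefore
\[
\bar Y_k=q\sqrt P\,D_k+\Theta_k+q^2\sum_{j\ge0}p^j\big[(a\beta-gt)V_{k+j}+Z_{2,k+j}\big]+q\sqrt P\sum_{j\ge1}p^jD_{k+j}.
\]
The last two terms are independent of $(D_k,\Theta_k)$ and have total variance $q^2N_t$, where $N_t=1+(a\beta-gt)^2+Pt^2$. This is a dirty paper channel with signal-to-noise ratio $P/N_t$. For $\lambda=P/(P+N_t)$, Costa's calculation \cite{Costa} gives $I(U_k;\bar Y_k)-I(U_k;\Theta_k)=C(P/N_t)$. Hence any $R_2<C(P/N_t)$ is decodable for large $\ell$.

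\subsubsection{Decoding at $T_1$}
$T_1$ decodes $V_k$ in increasing order of $k$, by joint typicality with its outputs in blocks $k-\ell,\dots,k+\ell$ and the $\ell$ previous codewords. As $\ell\to\infty$, the rate allowed by the packing lemma increases to
\[
I_\infty=I\big(V_0;(Y_{1j})_{j\in\mathbb Z},(V_j)_{j<0}\big).
\]
Under the reference law, the chain rule and stationarity give
\begin{align}\label{eq:chain}
I(A_1,V_1,\dots,V_L;Y_{11},\dots,Y_{1L})\le C(f^2/q^2)+LI_\infty ,
\end{align}
because $A_1$ enters the outputs with total energy at most $f^2/q^2$. The useful signal at $T_1$ is
\[
fA_k+\beta V_k=(f+t\beta)A_k-(\beta/q)A_{k+1},\qquad k=1,\dots,L.
\]
Given $A_{L+1}$, this is a triangular map of $(A_1,\dots,A_L)$, whose conditional entropy is $\frac L2\log(2\pi eq^2)$. So the signal has entropy power at least $q^2(f+t\beta)^2=\Lambda$. The noise $b\sqrt P B_k+Z_{1k}$ is independent of it and has entropy power at most $1+b^2P$. By the entropy power inequality (EPI), the left side of \eqref{eq:chain} is at least $L\,C(\Lambda/(1+b^2P))$. Letting $L\to\infty$ gives $I_\infty\ge C(\Lambda/(1+b^2P))$.
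\end{proof}

\subsection{Optimal recursion parameter}
\begin{cor}\label{cor:t}
The bound on $R_2$ in \eqref{eq:inner} is largest at
\begin{align}\label{eq:tstar}
t^*=\frac{a\beta g}{P+g^2},
\end{align}
where it equals $C(P/(1+\sigma^2))$.
\end{cor}
\begin{proof}
Complete the square: $(a\beta-gt)^2+Pt^2=\sigma^2+(P+g^2)(t-t^*)^2$.
\end{proof}

\begin{rem}Effect of $t$:
\begin{itemize}
\item At $t=\beta/f$, both bounds on $R_1$ equal those of PDF-binning in \eqref{eq:pdf}. If also $\rho=0$, then $T_2$ cancels the new codewords entirely, and its rate does not depend on $a$.
\item Other values of $t$ lower $\Lambda$, so we do not claim that \eqref{eq:inner} always contains \eqref{eq:pdf}. Theorem \ref{thm:gap} accounts for this loss.
\end{itemize}
\end{rem}

\section{Outer bound}
\subsection{An inequality for strictly causal state}
We first consider a single link with an additive state $J^n$ whose past is known to the encoder. The state may have any distribution. Its entropy power $N$ measures the part that the encoder cannot predict. A second output $Y''$ records how much the encoder disturbs another receiver.

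\begin{thm}\label{thm:ineq}
Let $W$ be independent of $(J^n,\Delta)$, and let $X_i$ be a function of $(W,\Delta,J^{i-1})$. Assume that $J^n$ and $X^n$ have finite second moments. Let
\[
Y_i'=J_i+X_i+Z_i',\qquad Y_i''=bX_i+Z_i'',
\]
where the white Gaussian noises have variances $\nu>0$ and $1$ and are independent of each other and of $(W,J^n,\Delta)$. Suppose that $N,m,P>0$ satisfy
\[
h(J^n|\Delta)=\frac n2\log(2\pi eN),\qquad \frac1n\sum_i\E(J_i+X_i)^2\le N+m,
\]
and
\begin{align*}
h(Y''^n|J^n,\Delta)&\le\frac n2\log\big(2\pi e(1+b^2P)\big) &&\text{if } b>0,\\
\frac1n\sum_i\E\var(X_i|J^{i-1},\Delta)&\le P &&\text{if } b=0.
\end{align*}
Then
\begin{align}\label{eq:ineq}
\frac1nI(W;Y'^n|\Delta)\le C\left(\frac{(1+2\nu b^2)P}{\nu+NP/m}\right).
\end{align}
\end{thm}

The proof reduces \eqref{eq:ineq} to the following one-letter statement.

\begin{lem}\label{lem:ext}
Let $\F_0\subset\F_1\subset\F_2$ be $\sigma$-fields. Let $J$ and $X$ be square-integrable and conditionally independent given $\F_0$, with $X$ measurable with respect to $\F_2$. Let $Y'=J+X+Z'$, where $Z'\sim\N(0,1)$ is independent of $(J,\F_2)$. Suppose that $N,P>0$ and
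\[
h(J|\F_0)=\tfrac12\log(2\pi eN),\qquad h(J|\F_2)>-\infty,\qquad \E\var(X|\F_0)\le P.
\]
Put $d_j=h(Y'|\F_j)-h(J|\F_j)$ for $j=1,2$. Then for every $m\ge P$ there is $w\in(0,1)$ such that
\begin{align}\label{eq:ext}
wd_1-d_2\le C\big(\phi(P,m/N)\big)-\frac{1-w}{2}\log\frac{1+N+m}{N}.
\end{align}
\end{lem}
\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ineq}]
Dividing $J$, $X$ and $Y'$ by $\sqrt\nu$ replaces $(N,m,P,b)$ by $(N/\nu,m/\nu,P/\nu,b\sqrt\nu)$, so we may assume $\nu=1$. All entropies below are conditioned on $\Delta$. They are finite, because $h(J^n)$ and the second moments are finite and the other variables contain independent Gaussian noise. Put
\[
h_0=\tfrac12\log(2\pi e),\quad u=b^2P,\quad r=C(u),\quad R=\tfrac1nI(W;Y'^n),\quad d_0=\tfrac1n\big[h(Y'^n)-h(J^n)\big].
\]
The power assumption gives
\begin{align}\label{eq:d0}
d_0\le\frac12\log\frac{1+N+m}{N}.
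\end{align}

\emph{Step 1: One-letter variables.}
Let $i$ be an independent uniform time index, and put $(J,X,Y')=(J_i,X_i,Y_i')$. Let $\F_0$ be generated by $(i,\Delta,J^{i-1},Y''^i)$. Obtain $\F_1$ by adding $Y'_{i+1},\dots,Y'_n$, and $\F_2$ by further adding $W$.

Given $(i,\Delta,J^{i-1})$, the variable $J_i$ is independent of $(X_i,Y''^i)$. Hence $J$ and $X$ are conditionally independent given $\F_0$, and $h(J|\F_0)=\frac12\log(2\pi eN)$. Also $X$ is $\F_2$-measurable, and $Z_i'$ is independent of $(J,\F_2)$. We claim that
\begin{align}\label{eq:post}
\E\var(X|\F_0)\le P':=\frac{P}{1+u}.
\end{align}
For $b=0$ this is the assumption. For $b>0$, let $\mathcal I$ be the average Fisher information of $Y_i''$ given $(i,\Delta,J^{i-1},Y''^{i-1})$. The relation between Fisher information and estimation error \cite{Rioul} gives $b^2\E\var(X|\F_0)=1-\mathcal I$. By causality,
\[
\frac1n\sum_ih(Y_i''|J^{i-1},Y''^{i-1})=\frac1nh(Y''^n|J^n)\le h_0+r.
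\]
Stam's inequality \cite{Stam} says that Fisher information is at least the reciprocal of entropy power. With Jensen's inequality it gives $\mathcal I\ge e^{-2r}=1/(1+u)$, which proves \eqref{eq:post}.

\emph{Step 2: Telescoping.}
Let $G_i=(J^{i-1},Y''^{i-1},Y'_{i+1},\dots,Y'_n)$. Replacing $Y_i'$ by $(J_i,Y_i'')$ one index at a time gives
\begin{align}\label{eq:tele}
h(Y'^n)-h(J^n,Y''^n)&=\sum_i\big[h(Y_i'|G_i)-h(J_i,Y_i''|G_i)\big]\nonumber\\
&=nd_1-\sum_ih(Y_i''|G_i,Y_i').
\end{align}
The left side is at least $n(d_0-h_0-r)$. Each term of the last sum is at least $h_0$, since $Z_i''$ is independent of $(X_i,G_i,Y_i')$. So $d_1\ge d_0-r$.

Now apply \eqref{eq:tele} conditionally on $W$, which turns $d_1$ into $d_2$. Each term of the last sum then equals $h_0$, and $h(J^n,Y''^n|W)=h(J^n)+nh_0$. So $h(Y'^n|W)-h(J^n)=nd_2$. We have shown that
\begin{align}\label{eq:two}
d_0-d_1\le r,\qquad R=d_0-d_2 .
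\end{align}

\emph{Step 3: Applying the lemma.}
Put $m'=(m-u(1+N))/(1+u)$. Then \eqref{eq:d0} reads $d_0\le r+\frac12\log\frac{1+N+m'}{N}$.

Suppose that $m'\ge P'$. Lemma \ref{lem:ext} with parameters $(N,P',m')$ and \eqref{eq:two} give
\[
R=(1-w)d_0+w(d_0-d_1)+(wd_1-d_2)\le r+C\big(\phi(P',m'/N)\big).
\]
Let $x=m/N$, so that $0<(1+u)m'/N\le x-u$. The function $\phi$ is homogeneous, and it is increasing and concave in its second argument. Hence
\begin{align*}
e^{2R}-1&\le u+\phi(P,x-u)\le\phi(P,x)+u\left(1-\frac{P^2}{(P+x)^2}\right)\\
&\le\phi(P,x)+\frac{2ux}{P+x}=(1+2b^2)\phi(P,x).
\end{align*}
This is \eqref{eq:ineq}, because $\phi(P,x)=Pm/(m+NP)$.

Suppose instead that $m'<P'$, that is, $m+NP<(1+b^2)P(1+N)$. The conditional EPI and $h(J|\F_2)\le h(J|\F_0)$ give $d_2\ge C(1/N)$. By \eqref{eq:d0} and \eqref{eq:two},
\[
e^{2R}-1\le\frac{m}{1+N}\le(1+b^2)\frac{Pm}{m+NP},
\]
which again implies \eqref{eq:ineq}.
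\end{proof}

\subsection{Outer bound for the Gaussian CRC}
\begin{thm}\label{thm:outer}
Fix $\eta>a^2$. Assume either that $\eta\ge1$, or that $b=0$ and $c\ge1$. For every $(R_1,R_2)\in\mathcal C$ there is an admissible $(\alpha,\beta,\rho)$ such that
\begin{subequations}\label{eq:outer}
\begin{align}
R_1&\le C\big((c^2+\eta)\beta^2\big),\label{eq:o1}\\
R_1&\le C\left(\frac{f^2+\beta^2}{1+b^2P}\right),\label{eq:o2}\\
R_2&\le C(P),\label{eq:o3}\\
R_2&\le C\left(\frac{(1+2b^2)P}{1-a^2/\eta+\sigma^2}\right).\label{eq:o4}
\end{align}
\end{subequations}
\end{thm}

\begin{rem}
Bound \eqref{eq:o1} is of cut-set type, and \eqref{eq:o2}--\eqref{eq:o3} adapt the non-causal converse of \cite{WVA,JV}. The new constraint is \eqref{eq:o4}. It charges every code the residual interference $\sigma^2$ of Corollary \ref{cor:t}.
\end{rem}

\begin{proof}
Fix a code of length $n$. We find admissible parameters for which \eqref{eq:outer} holds with $R_j$ replaced by $\frac1nI(W_j;Y_j^n)$. The theorem then follows from Fano's inequality, since the parameter set is compact and the bounds are continuous.

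\emph{Step 1: The state.}
Let $\tilde Y=X_1+\tilde Z/\sqrt\eta$, where $\tilde Z$ is a new white $\N(0,1)$ noise. The quantity $I(W_j;Y_j^n)$ depends on the noises only through the law of $(Z^n,Z_j^n)$. We may therefore take
\[
Z_2=a\tilde Z/\sqrt\eta+Z',\qquad \var Z'=\nu:=1-a^2/\eta,
\]
and, if $\eta\ge1$, also $Z_1=\tilde Z/\sqrt\eta+Z_1'$. Here $Z'$ and $Z_1'$ are further independent white Gaussian noises. Put $\epsilon=1/(c^2+\eta)$ and
\[
J_i=a\epsilon(cY_i+\eta\tilde Y_i),\qquad \Delta_i=Y_i-c\tilde Y_i,\qquad \Delta=(\Delta_1,\dots,\Delta_n).
\]
Then $J_i/a$ is $X_{1i}$ plus the noise $\epsilon(cZ_i+\sqrt\eta\tilde Z_i)$. This noise has variance $\epsilon$ and is uncorrelated with $\Delta_i=Z_i-c\tilde Z_i/\sqrt\eta$. So $\Delta$ is independent of $(W_1,W_2,J^n)$. Moreover,
\begin{align}\label{eq:red}
Y_i=cJ_i/a+\eta\epsilon\Delta_i,\qquad Y_{2i}=J_i+X_{2i}+Z_i'-ac\epsilon\Delta_i .
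\end{align}
Thus $X_{2i}$ is a function of $(W_2,\Delta,J^{i-1})$. Given $\Delta$, the link to $T_2$ is the channel of Theorem \ref{thm:ineq}. Let $Y_i''=bX_{2i}+Z_i''$ as in that theorem.

\emph{Step 2: The parameters.}
Define $\beta^2\in[0,P_1]$ by
\[
h(J^n)=\frac n2\log(2\pi eN),\qquad N=a^2(\beta^2+\epsilon),
\]
and let $\alpha^2=P_1-\beta^2$. Let $v_j=\frac1n\sum_i\E\var(X_{ji}|J^{i-1},\Delta)$. If $b=0$, put $P=v_2$. If $b>0$, define $P\ge0$ by
\[
h(Y''^n|J^n,\Delta)=\frac n2\log\big(2\pi e(1+b^2P)\big).
\]
The chain rule and the Gaussian maximum entropy bound give $\beta^2\le v_1$ and $P\le v_2\le P_2$. Define $\rho$ by \eqref{eq:par}.

Given $(J^{i-1},\Delta)$, the inputs $X_{1i}$ and $X_{2i}$ are independent. Their conditional means have average powers at most $P_1-v_1\le\alpha^2$ and $P_2-v_2\le\mu^2\rho^2$. By the Cauchy-Schwarz inequality, $\frac1n\sum_i\E X_{1i}X_{2i}\le\alpha\mu\rho$. Hence
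\begin{align}\label{eq:pow}
\frac1n\sum_i\E Y_{1i}^2\le1+b^2P+f^2+\beta^2,\qquad
\frac1n\sum_i\E(J_i+X_{2i})^2\le N+P+g^2 .
\end{align}

\emph{Step 3: The rate of user 1.}
If $\eta\ge1$, then $Y_1^n$ is a function of $J^n$ and $(\Delta,W_2,Z_1'^n)$, and this triple is independent of $(W_1,J^n)$. If $b=0$ and $c\ge1$, then $Y_1^n$ is stochastically degraded with respect to $J^n$. In both cases
\[
I(W_1;Y_1^n)\le I(W_1;J^n)=nC(\beta^2/\epsilon),
\]
which is \eqref{eq:o1}. Given $Y^n$, the input $X_2^n$ depends only on $W_2$. Therefore
\[
h(Y_1^n|W_1)\ge h(Y_1^n|W_1,Y^n)=h(Y''^n|Y^n)=h(Y''^n|J^n,\Delta)=\frac n2\log\big(2\pi e(1+b^2P)\big).
\]
Together with \eqref{eq:pow}, this gives \eqref{eq:o2}.

\emph{Step 4: The rate of user 2.}
We have
\[
I(W_2;Y_2^n)\le I(W_2;Y_2^n|W_1,Y^n)=h(X_2^n+Z_2^n|Y^n)-\frac n2\log(2\pi e)=:n\bar R .
\]
For $b=0$, maximum entropy gives $\bar R\le C(v_2)=C(P)$. For $0<b\le1$, the conditional law of $Y''^n$ given $Y^n$ is that of $b(X_2^n+Z_2^n)$ plus independent noise of variance $1-b^2$. The conditional EPI gives $1+b^2P\ge b^2e^{2\bar R}+1-b^2$. This proves \eqref{eq:o3}, and also \eqref{eq:o4} when $P=0$.

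For $P>0$, use $I(W_2;Y_2^n)\le I(W_2;Y_2^n|\Delta)$. By \eqref{eq:red} and \eqref{eq:pow}, Theorem \ref{thm:ineq} applies with $m=P+g^2$. Since $\nu\le1$ and $NP/m\ge\sigma^2$, it gives \eqref{eq:o4}.
\end{proof}

\section{Capacity results and comparison}
\subsection{The capacity region to within a vanishing gap}
\begin{thm}\label{thm:gap}
Let $a,c>0$, $0\le b\le1$ and $P_1,P_2>0$, and put
\[
\Gamma=\log\left(1+\frac{1+a}{c}\right).
\]
For every $(R_1,R_2)\in\mathcal C$, recursive binning achieves $([R_1-\Gamma]^+,[R_2-\Gamma]^+)$.
\end{thm}

\begin{rem}Scope of the result.
\begin{itemize}
\item The gap is below one bit when $c>1+a$, and it tends to zero as $c/(1+a)\to\infty$. For small $c$ the theorem says little.
\item Wu and Vu conjecture that their forwarded message need not be split further \cite{WuVu}. Theorem \ref{thm:gap} shows that, once the recursion is allowed, message splitting of any kind gains at most $\Gamma$ per user in this range of gains.
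\end{itemize}
\end{rem}

\begin{proof}
Apply Theorem \ref{thm:outer} with $\eta=1+a^2+ac$. Decrease $\beta$, increasing $\alpha$ accordingly, until \eqref{eq:o1} is an equality. This does not decrease $f^2+\beta^2=P_1+b^2\mu^2\rho^2+2b\alpha\mu\rho$ and does not increase $\sigma^2$. So all of \eqref{eq:outer} still holds, and
\begin{align}\label{eq:key}
(c^2+\eta)\beta^2(1+b^2P)\le f^2+\beta^2 .
\end{align}
We use Theorem \ref{thm:inner} with these parameters and $t=t^*$. Let $\kappa=\max\{1,ab\}$, so that $af\le\kappa g$ and $\kappa^2\le\eta$. Since $C(\theta x)\le C(x)+\frac12\log\theta$ for $\theta\ge1$, it suffices to match each signal-to-noise ratio within the factor
\[
e^{2\Gamma}=1+\frac{2(1+a)}c+\frac{(1+a)^2}{c^2}.
\]

\emph{User 1.}
By \eqref{eq:tstar}, $0\le t^*f\le\kappa\beta$, so $(\beta-t^*f)^2\le\eta\beta^2$. By \eqref{eq:Lambda} and \eqref{eq:key},
\[
\Lambda\ge f^2+\beta^2-\eta\beta^2\ge c^2\beta^2(1+b^2P).
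\]
So user 1 achieves $C(c^2\beta^2)$. The factor lost against \eqref{eq:o1} is $1+\eta/c^2\le e^{2\Gamma}$.

\emph{User 2.}
This user achieves $C(P/(1+\sigma^2))$. The factor lost against \eqref{eq:o3} is $1+\sigma^2$. The factor lost against \eqref{eq:o4} is at most
\[
\frac{1+2b^2}{1-a^2/\eta}\le(1+2b^2)\left(1+\frac ac\right).
\]
Since $\eta\ge1$, \eqref{eq:key} implies $c^2\beta^2b^2P\le f^2$. Therefore
\[
b^2\sigma^2\le\frac{a^2f^2}{c^2(P+g^2)}\le\frac{\kappa^2}{c^2}.
\]
If $ab>1$, then $\sigma^2\le a^2/c^2$, and the first factor is at most $e^{2\Gamma}$. If $ab\le1$, then $\min\{\sigma^2,2b^2\}\le\sqrt2/c$. One of the two factors is then at most $(1+\sqrt2/c)(1+a/c)\le e^{2\Gamma}$.
\end{proof}

\subsection{The exact tradeoff for a high-power primary user}
\begin{thm}\label{thm:limit}
Let $b=0$. Fix $c\ge1$, $P_2>0$ and $\delta\ge0$, and put $K=c^2e^{2\delta}$. For $C(P_1)\ge\delta$, let $R_2^*$ be the largest $R_2$ with $(C(P_1)-\delta,R_2)\in\mathcal C$. Then, for every $a>0$,
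\begin{align}\label{eq:limit}
R_2^*\ge C\left(\frac{P_2(K-1)}{P_2+K-1}\right).
\end{align}
Moreover, $R_2^*$ converges to the right side as $a\to0$ and $a^2P_1\to\infty$.
\end{thm}
\begin{proof}
For $K=1$, \eqref{eq:limit} is trivial. For $K>1$, take $\beta^2=P_1/K$, $\rho=0$ and $t=\beta/\alpha$ in Theorem \ref{thm:inner}. Then $C(c^2\beta^2)\ge C(P_1)-\delta$, $\Lambda=P_1$, $a\beta=gt$ and $t^2=1/(K-1)$. This gives \eqref{eq:limit}.

For the converse, use $P\le P_2$ and $P+g^2\le(a\alpha+\mu)^2$ in \eqref{eq:o4} to get
\begin{align}\label{eq:harm}
\frac{1}{e^{2R_2^*}-1}\ge\frac{1-a^2/\eta}{P_2}+\frac{\beta^2}{(\alpha+\mu/a)^2}.
\end{align}
Take $\eta=a$, which is allowed for $a<1$. By \eqref{eq:o1}, $\beta^2/P_1\ge1/K-o(1)$. Also $\mu/a=o(\sqrt{P_1})$. So the right side of \eqref{eq:harm} has lower limit at least $1/P_2+1/(K-1)$, read as $\infty$ when $K=1$.
\end{proof}

\subsection{An exact capacity region with feedback}
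For $b=0$, the outer bound passes to a channel in which the observation of $S_2$ is itself the interference at $T_2$. If the channel has this form and $S_1$ also sees the observation, our two arguments meet exactly.

\begin{thm}\label{thm:fb}
Consider the channel
\[
Y_1=X_1+Z_1,\qquad Y_2=aY_1+X_2+Z_2,
\]
with independent white $\N(0,1)$ noises, in which both senders know $Y_1^{i-1}$ at time $i$. For all $a,P_1,P_2>0$, its capacity region is the union over admissible $(\alpha,\beta,\rho)$ of the regions
\[
R_1\le C(\beta^2),\qquad R_2\le C\left(\frac{P}{1+a^2(1+\beta^2)P/(P+g^2)}\right).
\]
\end{thm}
\begin{proof}
For achievability, use \eqref{eq:sig}, but drive the recursion for $A_k$ by
\[
\tilde V_k=\frac{Y_{1k}-\alpha A_k}{\sqrt{1+\beta^2}}=\frac{\beta V_k+Z_{1k}}{\sqrt{1+\beta^2}}
\]
in place of $V_k$. Both senders and $T_1$ can compute $A_k$ from earlier outputs, so $T_1$ decodes $V_k$ if $R_1<C(\beta^2)$. The $\tilde V_k$ are independent standard Gaussian sequences, and
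\[
Y_{2k}=gA_k+a\sqrt{1+\beta^2}\,\tilde V_k+\sqrt P\,B_k+Z_{2k}.
\]
The analysis of user 2 in Theorem \ref{thm:inner} and Corollary \ref{cor:t} applies with $\beta$ replaced by $\sqrt{1+\beta^2}$.

For the converse, let $J=aY_1$. This sequence is independent of $W_2$. Step 2 of the proof of Theorem \ref{thm:outer} applies with $\epsilon=1$, $b=0$ and $\Delta$ constant. It gives admissible parameters with $N=a^2(1+\beta^2)$ for which \eqref{eq:pow} holds. Since $h(Y_1^n|W_1)=\frac n2\log(2\pi e)$, we have $I(W_1;Y_1^n)=nC(\beta^2)$. Theorem \ref{thm:ineq} with $\nu=1$ and $m=P+g^2$ gives the bound on $R_2$; the case $P=0$ follows by letting the upper bound $P$ in that theorem tend to zero. Fano's inequality and compactness complete the proof.
\end{proof}

\subsection{Comparison with Han-Kobayashi PDF-binning}
We return to the CRC. The rate splitting in \cite{WuVu} does not recover the gain in \eqref{eq:limit}.

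\begin{prop}\label{prop:hk}
Fix $b=0$, $0<a\le1$, $c$ and $P_2$. As $P_1\to\infty$, the largest sum rate in the Gaussian HK-PDF-binning region \cite[Corollary 2]{WuVu} is at most $C(P_1)+o(1)$.
\end{prop}
\begin{proof}
In this proof only, $\beta^2$, $\gamma^2$ and $\delta^2$ denote the powers of the new forwarded, public and private codewords of $S_1$, as in \cite{WuVu}. Their sum is at most $P_1$. Put $I_2=C\big(c^2\beta^2/(1+c^2\gamma^2+c^2\delta^2)\big)$. Before the convex hull is taken, the first, second and fourth constraints of that region imply
\begin{align*}
R_1&\le\min\{C(P_1),\,I_2+C(\gamma^2+\delta^2)\},\\
R_2&\le C\left(\frac{P_2}{1+a^2(\beta^2+\delta^2)}\right),\\
R_1+R_2&\le I_2+C(\delta^2)+C\left(\frac{P_2+a^2\gamma^2}{1+a^2(\beta^2+\delta^2)}\right)
\le I_2+\frac12\log\frac{1+P_2+a^2P_1}{a^2}.
\end{align*}
The last step uses $a\le1$. There are three cases.
\begin{itemize}
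\item If $\beta^2+\delta^2\ge P_1^{1/4}$, then $R_2=o(1)$.
\item If $\beta^2+\delta^2<P_1^{1/4}$ and $\gamma^2\ge P_1^{1/2}$, then $I_2=o(1)$, and the third bound gives the claim.
\item Otherwise $R_1\le\frac38\log P_1+O(1)$ and $R_2\le C(P_2)$.
\end{itemize}
Taking the convex hull does not increase the largest sum rate.
\end{proof}

At high primary power, Gaussian HK-PDF-binning thus has asymptotically no larger sum rate than silencing user 2. By \eqref{eq:limit}, for $c\ge1$ its loss is at least $C(\phi(P_2,c^2-1))-o(1)$, which is unbounded in $c$ and $P_2$. That some scheme recovers this loss up to a constant number of bits already follows from \cite{CTKS}. Theorem \ref{thm:gap} replaces the constant by a vanishing term.

\subsection{Numerical example}
Let $a=1$, $b=0$, $c=10$, $P_1=10^6$ and $P_2=100$, and require $R_1=C(P_1)$. PDF-binning must then leave power at least $P_1/c^2$ unknown to $S_2$. The rates of user 2 are as follows.
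\begin{center}
\begin{tabular}{lc}
\hline
 & $R_2$ (bits)\\
\hline
PDF-binning \cite[Corollary 1]{WuVu} & 0.007\\
Recursive binning, from \eqref{eq:limit} & 2.83\\
Outer bound, from \eqref{eq:o1} and \eqref{eq:harm} with $\eta=10$ & 2.92\\
Non-causal cognition, $C(P_2)$ & 3.33\\
\hline
\end{tabular}
\end{center}
Causality therefore costs between $0.4$ and $0.5$ bit here. The rest of the loss of PDF-binning is avoidable.

\section{Conclusion}
The residual interference $a^2\beta^2$ of PDF-binning can be multiplied by $P/(P+g^2)$ through a linear recursion across blocks. An outer bound with the same factor shows that, for $a,c>0$ and $0\le b\le1$, no code improves on this scheme by more than $\log(1+(1+a)/c)$ per user. The bounds meet exactly in a high-power limit of the one-sided channel, and for a degraded one-sided channel with feedback. We have not determined the exact capacity region of the CRC at finite parameters. We also have not treated $b>1$, cross gains of opposite signs, or the half-duplex mode.

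\appendices
\section{Proof of Lemma \ref{lem:ext}}\label{app:ext}
Notation in this appendix is local. Subtracting $\E[X|\F_0]$ from $X$ changes none of the entropies, so assume $\E[X|\F_0]=0$. Then $\E X^2\le P$ and $\E JX=0$. Let $\xi=(J+X,J)^T$ and $\mathbf 1=(1,1)^T$. We move from an observation of $Y'$ to an observation of $J$ along a path on which a combination of entropies is monotone.

\subsection{Gaussian comparison matrices}
Put
\[
K=\frac{1+N+m}{N},\qquad \Theta=m(1+m)+NP,\qquad \omega=\frac{N(m-P)}{\Theta}\ge0,\qquad s=N-\omega m .
\]
Direct expansion gives
\begin{align}\label{eq:alg}
s=\frac{N(m+Pm+PN)}{\Theta},\qquad 1+s=\frac{KN(m+NP)}{\Theta},\qquad (1+\omega)(m-P)=K\omega m .
\end{align}
Hence $0\le\omega<s$ and
\begin{align}\label{eq:val}
\frac{Ks}{1+s}=1+\phi(P,m/N).
\end{align}
Let $z=(m-P,m)^T$ and $v=(1+\omega,\omega)^T$, and define
\[
\Sigma_0=\begin{bmatrix}N+P&N\\N&N\end{bmatrix},\qquad \Sigma_2=s\mathbf 1\mathbf 1^T,\qquad
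\Sigma_1=\Sigma_0-\frac{\omega}{m+\omega P}zz^T=\Sigma_2+\frac{Pm}{m+\omega P}vv^T .
\]
The two expressions for $\Sigma_1$ agree because $s=N-\omega m$. In particular $\Sigma_0\succeq\Sigma_1\succeq\Sigma_2$.

The vectors $u_1=(m/P,\,1-m/P)^T$ and $u_2=(-\omega,\,1+\omega)^T$ satisfy $u_1^Tz=u_2^Tv=0$. Therefore
\begin{align}\label{eq:slack}
\Sigma_1u_1=\Sigma_0u_1=(N+m,\,N)^T,\qquad \Sigma_1u_2=\Sigma_2u_2 .
\end{align}
Let $Q=\diag(1,-K)$. From the definitions and \eqref{eq:alg},
\[
v^TQz=0,\qquad v^TQv=\frac{(1+\omega)(m+\omega P)}{m},\qquad z^TQz=-\frac{\Theta(m+\omega P)}{N}.
\]
Since $u_2^Tz=m+\omega P>0$, the vectors $v$ and $z$ form a basis. Evaluating both sides on this basis shows that
\begin{align}\label{eq:Q}
Q=\lambda_1u_1u_1^T-\lambda_2u_2u_2^T,\qquad \lambda_1=\frac{v^TQv}{(u_1^Tv)^2}>0,\qquad \lambda_2=\frac{\Theta}{N(m+\omega P)}>0 .
\end{align}

For $j=1,2$ put $y_j=1+(\Sigma_j)_{11}$ and $s_j=(\Sigma_j)_{22}$. We have $\tr(Q\Sigma_1)=(P-1-m)+\omega\Theta/N=-1$. Thus
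\[
y_1=Ks_1,\qquad s_1=\frac{sm+\omega NP}{m+\omega P},\qquad y_2=1+s,\qquad s_2=s .
\]
The weight in the lemma is
\begin{align}\label{eq:w}
w=\frac{y_1}{\lambda_2s(1+s)}=\frac{m+NP\omega/s}{m+NP}\in(0,1).
\end{align}

\subsection{The path}
For $\tau>0$ and $j=1,2$, put
\[
D_j=(1+\tau)\diag(y_j,\,s_j/\tau),\qquad \Omega_j=D_j-\Sigma_j .
\]
Let $(Y^*,J^*)$ be an independent centered Gaussian pair with the nonsingular covariance $\Sigma_j+\diag(1,0)$. Then $\Omega_j$ is the covariance of $(Z'+\sqrt\tau\,Y^*,\,-J^*/\sqrt\tau)$, so $\Omega_j\succ0$. Also
\[
\Omega_1-\Omega_2=\Pi(\Sigma_1-\Sigma_2)\Pi\succeq0,\qquad \Pi=\diag(\sqrt\tau,-1/\sqrt\tau).
\]
By adding independent Gaussian noises, we can therefore construct three observations in turn:
\begin{itemize}
\item $O_2$ is $\xi$ plus noise of covariance $\Omega_2$.
\item $O_1$ is $O_2$ plus noise of covariance $\Omega_1-\Omega_2$.
\item $O_0$ is the second coordinate of $O_1$ plus noise of variance $(N-s_1)/\tau$. So $O_0$ is $J$ plus noise of variance $N/\tau$.
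\end{itemize}
Put $D_0=N(1+1/\tau)$. For $j=0,1,2$, let $\psi_j$ be the score of $O_j$ given $\F_j$, that is, the gradient of its conditional log-density evaluated at $O_j$. Define
\[
I_j=\E\,\psi_j\psi_j^T,\qquad M_j=D_jI_jD_j-D_j,\qquad
\Phi_j(\tau)=h(O_j|\F_j)-\tfrac12\log\det(2\pi eD_j).
\]

We use standard identities for a square-integrable vector $\xi$ observed as $O$ in independent Gaussian noise of covariance $\Omega\succ0$; see, for example, \cite{Rioul}. With conditional score $\psi$ and Fisher matrix $I$, they read
\begin{gather}
\E[\xi|O,\F]=O+\Omega\psi,\qquad \E\,O\psi^T=-\mathrm{Id},\qquad
\E\operatorname{cov}(\xi|O,\F)=\Omega-\Omega I\Omega,\label{eq:std}\\
\frac{d}{d\tau}h(O|\F)=\frac12\tr\Big(I\,\frac{d\Omega}{d\tau}\Big).\label{eq:deb}
\end{gather}
Integration by parts also gives the projection identities
\begin{align}\label{eq:proj}
\E[\psi_2|O_1,\F_1]=\psi_1,\qquad \E[\psi_1|O_0,\F_0]=(0,\psi_0)^T .
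\end{align}

\subsection{Monotonicity}
For a vector $u$ and $j=1,2$, let
\[
\Psi_j(u)=\E[u^T\xi|O_j,\F_j]+u^T\Sigma_j\psi_j=u^T(O_j+D_j\psi_j).
\]
By \eqref{eq:std},
\begin{align}\label{eq:second}
\E\Psi_j(u)^2=\E(u^T\xi)^2-u^T\Sigma_ju+u^TM_ju .
\end{align}
We need three facts about the matrices $M_j$.

First, \eqref{eq:slack} and \eqref{eq:proj} give $\E[\Psi_2(u_2)|O_1,\F_1]=\Psi_1(u_2)$. By Jensen's inequality and \eqref{eq:second},
\begin{align}\label{eq:m1}
u_2^TM_1u_2\le u_2^TM_2u_2 .
\end{align}

Second, $u_1^T\xi=J+(m/P)X$, and conditional independence gives $\E[X|O_0,\F_0]=0$. By \eqref{eq:slack} and \eqref{eq:proj},
\[
\E[\Psi_1(u_1)|O_0,\F_0]=\E[J|O_0,\F_0]+N\psi_0=O_0+D_0\psi_0 .
\]
This variable has second moment $\E J^2-N+M_0$. On the other hand, $\E(u_1^T\xi)^2\le\E J^2+m^2/P$ and $u_1^T\Sigma_1u_1=N+m^2/P$. By Jensen's inequality and \eqref{eq:second},
\begin{align}\label{eq:m2}
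M_0\le u_1^TM_1u_1 .
\end{align}

Third, $X$ is $\F_2$-measurable, so $\E\operatorname{cov}(\xi|O_2,\F_2)=\theta\mathbf 1\mathbf 1^T$ for a scalar $\theta$. By \eqref{eq:std}, $I_2=\Omega_2^{-1}-\theta\,\Omega_2^{-1}\mathbf 1\mathbf 1^T\Omega_2^{-1}$. Since $D_2=\Omega_2+s\mathbf 1\mathbf 1^T$, we have $D_2\Omega_2^{-1}\mathbf 1=\zeta\mathbf 1$ for a scalar $\zeta$. It follows that
\begin{align}\label{eq:m3}
M_2=\chi\mathbf 1\mathbf 1^T,\qquad \chi=s\zeta-\theta\zeta^2 .
\end{align}
Because $u_2^T\mathbf 1=1$, we also have $u_2^TM_2u_2=\chi$. Combining \eqref{eq:Q}, \eqref{eq:m1} and \eqref{eq:m2} gives
\begin{align}\label{eq:comb}
\tr(QM_1)\ge\lambda_1M_0-\lambda_2\chi .
\end{align}

For $j=1,2$, both $\Omega_j$ and $D_j$ have derivative $\diag(y_j,-s_j/\tau^2)$. So \eqref{eq:deb} gives
\[
2(1+\tau)^2\Phi_j'=\frac{(M_j)_{11}}{y_j}-\frac{(M_j)_{22}}{s_j}.
\]
Using $y_1=Ks_1$, \eqref{eq:m3}, and the same calculation for $j=0$, we get
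\[
2(1+\tau)^2\,\big(\Phi_0',\,\Phi_1',\,\Phi_2'\big)=\left(-\frac{M_0}{N},\ \frac{\tr(QM_1)}{y_1},\ -\frac{\chi}{s(1+s)}\right).
\]
By \eqref{eq:comb} and \eqref{eq:w}, the function
\begin{align}\label{eq:mono}
w\Phi_1-\Phi_2+\frac{\lambda_1N}{\lambda_2s(1+s)}\,\Phi_0
\end{align}
is nondecreasing in $\tau$.

\subsection{Endpoints}
We use the continuity of entropy under vanishing Gaussian noise \cite{Rioul}: if $A$ is square-integrable, $h(A|\F)$ is finite and $A^*$ is an independent Gaussian, then $h(A+\varepsilon A^*|\F)\downarrow h(A|\F)$ as $\varepsilon\downarrow0$. The conditional form follows from the unconditional one by monotone convergence.

It has the following consequence. Let $(A,B)$ be square-integrable with $h(A,B|\F)$ finite, and let $(A^*,B^*)$ be a nondegenerate Gaussian pair independent of $(A,B,\F)$. Then
\begin{align}\label{eq:end}
h(A+\varepsilon A^*,\,B^*+\varepsilon B\,|\,\F)\longrightarrow h(A|\F)+h(B^*).
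\end{align}
Indeed, subadditivity and the maximum entropy bound give the upper limit. For the lower limit, the left side is at least
\[
h(A|\F)+h(B^*|A+\varepsilon A^*,B,\F)\ge h(A|\F)+h(B^*)-I(A^*;A+\varepsilon A^*|B,\F).
\]
The last mutual information equals $h(A+\varepsilon A^*|B,\F)-h(A|B,\F)$, which tends to zero.

For $j=1,2$, the conditional law of $O_j$ given $\F_j$ is that of $(Y'+\sqrt\tau\,Y^*,\,J-J^*/\sqrt\tau)$. Also $h(Y',J|\F_j)\ge h(J|\F_2)+h(Z')$ is finite. Rescale the coordinate whose noise diverges and apply \eqref{eq:end}, with $\varepsilon=\sqrt\tau$ or $\varepsilon=1/\sqrt\tau$. This gives
\[
\Phi_j(0+)=h(Y'|\F_j)-\tfrac12\log(2\pi ey_j),\qquad
\Phi_j(\infty)=h(J|\F_j)-\tfrac12\log(2\pi es_j).
\]
Further, $\Phi_0(0+)=0$ because the noise in $O_0$ dominates, and $\Phi_0(\infty)=h(J|\F_0)-\frac12\log(2\pi eN)=0$. Comparing the two ends of \eqref{eq:mono}, we obtain
\[
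w\left(d_1-\tfrac12\log K\right)\le d_2-\tfrac12\log\frac{1+s}{s}.
\]
By \eqref{eq:val}, this is \eqref{eq:ext}. \hfill$\blacksquare$

\end{document}
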